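\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Pwp}{\mathcal{P}^{*,\mathrm{wp}}}
\newcommand{\Pwop}{\mathcal{P}^{*,\mathrm{wop}}}
\newcommand{\Pall}{\mathcal{P}^{*,\mathrm{all}}}
\newcommand{\Pf}{\mathcal{P}_{\mathrm{f}}}

\begin{document}

\title{Minimizing Peak Age of Information in Preemptive MEC Systems: Beyond Exponential Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile edge computing (MEC), a status update is first transmitted and then computed, and it ages during both stages. We study when a generate-at-will source should send in order to minimize the average peak Age of Information (PAoI), when each arriving update preempts the one being computed. An explicit optimal policy was known for exponential computation times. We let the transmission and computation times be independent i.i.d.\ sequences with arbitrary positive distributions of finite mean, and characterize the minimum average PAoI by a scalar equation. If either distribution is continuous, an explicit index threshold policy attains this minimum. We then show that the known transmission-aware threshold policy is optimal for every transmission time distribution if and only if the computation time is exponential. Finally, we compare the preemptive server with all causal unit-capacity servers behind the same channel, including those that buffer, reorder, suspend, resume and discard updates. The best fixed threshold is within a factor of two of all of them, and this factor is tight even for the optimal preemptive policy.
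\end{abstract}

\section{Introduction}
Many monitoring applications cannot use a measurement until it has been processed, and Mobile Edge Computing (MEC) assigns this processing to a server near the sensor. Freshness at the destination is measured by the \emph{Age of Information} (AoI)~\cite{kaul}, the age of the newest processed measurement. Its value just before a delivery is the \emph{peak AoI} (PAoI)~\cite{costa}.

We consider the system of Zhu and Gong~\cite{zg}, in which a source sends updates through a channel with random delay to an edge server with random computation time. Sending while the server is busy shortens the time between updates. With a preemptive server, however, the new update may destroy an unfinished computation. Whether that computation is worth protecting depends on the age of its packet and on its chance of finishing soon.

For exponential computation times this chance does not change as the computation proceeds, so only the age matters. Other distributions raise three questions. What is the optimal policy? Does the policy for the exponential case remain optimal? How much could be gained by a server that manages its packets more freely?

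\subsection{Related Work}
The first group of related studies considers a single hop. Sun \emph{et al.}~\cite{sun} minimize the average AoI of a generate-at-will source without preemption. Preemption is optimized within a threshold class in~\cite{arafa}, and over causal policies with general service times in~\cite{li}. For Poisson arrivals, \cite{akar} evaluates rules based on the elapsed service time. Champati \emph{et al.}~\cite{champati} prove that a fixed threshold minimizes the average PAoI, also under a constant request delay. This parallels the fixed cutoff theorem for restarting randomized algorithms~\cite{luby}. Comparisons with all queueing disciplines are given in~\cite{bedewy} for exogenous arrivals and exponential or new-better-than-used service. These works do not control a source whose random transmission overlaps with a random computation.

The closest work is~\cite{zg}, which solves the non-preemptive MEC problem for general distributions. For the preemptive system, it shows that the waiting time may be taken to be a function of the last transmission time \cite[Theorem~3]{zg}. It identifies this function, a transmission-aware threshold, when the computation time is exponential \cite[Theorem~4]{zg}. The general case is left as a non-convex functional problem, for which two heuristics are proposed. The multi-source extension~\cite{zg2} makes a similar reduction and computes the sampling functions by an iterative procedure.

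We borrow two familiar ideas. The first is the parametrization of a ratio due to Dinkelbach~\cite{dinkelbach}, which is also used in~\cite{zg,zg2}. The second is the extremal-ratio form of the Gittins index~\cite{gittins}. Comparing such an index with the optimal average cost appears in freshness problems in~\cite{shisher}.

\subsection{Main Results}
Throughout, the transmission and computation times are independent i.i.d.\ sequences of positive random variables with finite means. Feedback is instantaneous, and a transmission cannot be aborted. Our contributions are as follows.
\begin{itemize}
\item We solve the preemptive problem without the exponential assumption (Theorem~\ref{thm:index}). The minimum average PAoI is the unique zero of an explicit concave function. If either distribution is continuous, as is assumed in~\cite{zg}, an index threshold policy is optimal among all causal policies.
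\item We prove a converse to \cite[Theorem~4]{zg} (Theorem~\ref{thm:converse}). For every non-exponential computation time, there is a hyperexponential transmission time for which no transmission-aware threshold is optimal. A separate family of examples has a loss of more than $17\%$.
\item We prove that the best fixed threshold with a preemptive server is within a factor of two of every causal policy with any unit-capacity server that does not know computation times in advance (Theorem~\ref{thm:two}). The factor is tight. It is also the exact worst-case loss of fixed thresholds against the optimal preemptive policy.
\end{itemize}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:wp} and~\ref{sec:all} treat the preemptive server and the general server. Section~\ref{sec:num} evaluates two examples, and Section~\ref{sec:con} concludes. Proofs are collected in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}
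\subsection{System Model}
At time $0$ the system is empty and the AoI is a constant $A_0$. Packet $i\ge1$ is generated at time $S_i$, reaches the server at time $S_i+T_i$, and requires $C_i$ units of computation. The channel carries one packet at a time, so $Z_i=S_{i+1}-S_i\ge T_i$. We write $T$ and $C$ for generic transmission and computation times, and $T'$ for an independent copy of $T$. Let $m=\E[T]$, $F(t)=\Pr(C\le t)$, $\bar F=1-F$ and $x^+=\max\{x,0\}$.

We consider two systems.
\begin{enumerate}
\item \textit{System with service preemption} (wp). An arriving packet starts computing at once, and any unfinished packet is dropped. Completed packets are delivered immediately. A completion that coincides with another event is processed first.
\item \textit{System with a general server} (all). The server has an unlimited buffer and divides its unit capacity among its packets in any way. It may idle, suspend and resume computations, and discard packets, including completed ones. Packet $i$ can be delivered once it has received $C_i$ units of service.
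\end{enumerate}
The second system includes the first, as well as the non-preemptive system of~\cite{zg}.

A \emph{causal policy} is a measurable rule that chooses the generation times and, in the second system, the actions of the server. It may use its past decisions, the past arrival and completion instants, and an independent random seed. In particular, $C_i$ is revealed only when packet $i$ completes.

\subsection{Problem Formulation}
Only deliveries that reduce the AoI are counted. Let $i_k$ be the index of the $k$-th such packet, $D_{i_k}$ its delivery time, and $A_k=D_{i_k}-S_{i_k}$ its system time. With $S_{i_0}=-A_0$, the $k$-th peak is $P_k=D_{i_k}-S_{i_{k-1}}$. The average PAoI of a policy $\pi$ is
\begin{equation}
\PP_\pi=\limsup_{K\to\infty}\frac1K\,\E_\pi\Big[\sum_{k=1}^KP_k\Big],
\end{equation}
where $P_k=\infty$ if the $k$-th delivery never occurs. We denote by $\Pwp$ and $\Pall$ the infima of $\PP_\pi$ over causal policies in the two systems.

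\section{The Service Preemption Case}\label{sec:wp}
We first derive a lower bound for all causal policies and then construct a policy that attains it. After two special cases, we determine when the transmission-aware threshold is always optimal.

\subsection{A Lower Bound for Causal Policies}
Following~\cite{zg}, a \emph{stationary deterministic} policy is given by a measurable function $g:[0,\infty)\to[0,\infty]$ through $S_1=0$ and $Z_i=T_i+\min\{g(T_i),C_i\}$. For $\theta\in[0,\infty]$, define
\begin{equation}
w(\theta)=\E[\min\{\theta,C\}],\qquad p(\theta)=\Pr(C\le\theta+T'),\qquad
a(\theta)=w(\theta)+\E\big[C\one_{\{C\le\theta+T'\}}\big].
\end{equation}
Thus $w(\theta)$ is the mean wait and $p(\theta)$ is the delivery probability under the threshold $\theta$. All three functions are bounded, nondecreasing and right-continuous. Put
\begin{equation}
J(\theta;y)=a(\theta)-y\,p(\theta),\qquad
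\Phi(c)=m+\E\Big[\inf_{\theta\in[0,\infty]}J(\theta;c-T)\Big].
\end{equation}
The function $\Phi$ is concave. For $c\ge0$ it satisfies $m-c\le\Phi(c)\le2m+2\E[C]-c$, where the upper bound comes from $\theta=\infty$. Hence $\Phi$ has a unique zero $c^*$ on $[0,\infty)$, is negative beyond it, and
\begin{equation}\label{eq:range}
m\le c^*\le 2m+2\E[C].
\end{equation}

\begin{lemma}\label{lem:wp}
In the preemptive system, every causal policy satisfies $\PP_\pi\ge c^*$. The stationary deterministic policy $g$ has average PAoI
\begin{equation}\label{eq:ratio}
\PP(g)=\frac{m+\E[a(g(T))+T\,p(g(T))]}{\E[p(g(T))]},
\end{equation}
which is infinite if the denominator vanishes.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:wp}.
\end{proof}
The ratio \eqref{eq:ratio} is the objective derived in~\cite{zg}. We include a proof that does not require densities.

\subsection{The Optimality of Index Threshold Policies}
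\begin{definition}[Index Threshold Policy]
The index of a packet that has been computed for $\theta$ time units is
\begin{equation}\label{eq:index}
I(\theta)=\inf\left\{\frac{a(\theta')-a(\theta)}{p(\theta')-p(\theta)}:\ \theta<\theta'\le\infty,\ p(\theta')>p(\theta)\right\},
\end{equation}
with $\inf\emptyset=\infty$. The index threshold policy with level $c$ generates packet $i+1$ as soon as packet $i$ completes or its elapsed computation time $\theta$ satisfies $T_i+I(\theta)\ge c$.
\end{definition}
The index is the lowest cost per unit of delivery probability that further waiting can offer. It depends on neither $T_i$ nor $c$, and it need not be monotone.

\begin{theorem}\label{thm:index}
For arbitrary positive $T$ and $C$ with finite means, $\Pwp=c^*$. If $T$ or $C$ has a continuous distribution function, this value is attained by the index threshold policy with level $c^*$, that is, by
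\begin{equation}\label{eq:gstar}
g^*(x)=\min\{\theta\ge0:\ x+I(\theta)\ge c^*\}.
\end{equation}
This function is nonincreasing and satisfies $g^*(x)\le(c^*-x)^+$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}
Theorem~\ref{thm:index} reduces the functional problem to one explicit function and one number. The number can be found by bisection on the interval \eqref{eq:range}.

\subsection{Special Cases}\label{sec:special}
\subsubsection{Exponential Computation Time}
Let $C$ have rate $\mu$, and put $\mathcal L_\mu=\E[e^{-\mu T}]$ and $\mathcal M_\mu=\E[Te^{-\mu T}]$. Then
\[
p(\theta)=1-\mathcal L_\mu e^{-\mu\theta},\qquad
a(\theta)=\frac2\mu-e^{-\mu\theta}\Big(\frac{1+\mathcal L_\mu}{\mu}+\theta\mathcal L_\mu+\mathcal M_\mu\Big).
\]
The ratio $a'(\theta)/p'(\theta)=\theta+(1+\mu\mathcal M_\mu)/(\mu\mathcal L_\mu)$ is increasing, so it equals $I(\theta)$. Therefore
\begin{equation}\label{eq:exp}
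g^*(x)=(\gamma-x)^+,\qquad \gamma=\Pwp-\frac{1+\mu\mathcal M_\mu}{\mu\mathcal L_\mu}.
\end{equation}
This recovers the structure in \cite[Theorem~4]{zg}. The threshold printed in the arXiv version of that theorem is smaller by $(1-\mathcal L_\mu)/(\mu\mathcal L_\mu)$, because one term in its evaluation of $\E[C\one_\Omega]$ lacks a factor $\mathcal L_\mu$.

\subsubsection{Constant Computation Time and Exponential Transmission Time}
Let $C=1$ and let $T$ be exponential with mean $m$. On $[0,1]$ we have $p(\theta)=e^{-(1-\theta)/m}$ and $a(\theta)=\theta+p(\theta)$. Since $p$ is convex there, the infimum in \eqref{eq:index} is attained at $\theta'=1$. Thus
\[
I(\theta)=1+\frac{1-\theta}{1-e^{-(1-\theta)/m}}\quad(0\le\theta<1),\qquad I(1)=\infty .
\]
The index decreases on $[0,1)$, so the optimal rule is a step function. With $\gamma=c^*-I(0)$, the source sends at once if $T_i\ge\gamma$ and otherwise waits for the completion. The equation $\Phi(c^*)=0$ becomes
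\begin{equation}\label{eq:det}
c^*=2m+2-(1-e^{-1/m})\,\E[(T-\gamma)^+].
\end{equation}

\subsection{The Transmission-Aware Threshold Policy}
A \emph{transmission-aware threshold} policy has $g(x)=(\beta-x)^+$ for some $\beta\in[0,\infty]$. It is proposed in~\cite{zg} as a heuristic for general distributions. The next theorem shows that its optimality for all channels characterizes the exponential distribution.

\begin{theorem}\label{thm:converse}
Fix a positive computation time $C$ with finite mean. If $C$ is exponential, then for every positive $T$ with finite mean some transmission-aware threshold policy attains $\Pwp$. Otherwise, there is a transmission time, distributed as a mixture of two exponentials, for which no such policy attains $\Pwp$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\section{The General Server Case}\label{sec:all}
A general server can work on stored packets while the channel is busy, return to suspended packets, and suppress stale results. We bound its performance from below and then compare the bound with a fixed threshold.

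\subsection{A Lower Bound for General Servers}
A delivery helps to bring the average PAoI below $c$ only if the packet is younger than $c$. Once a transmission has lasted for time $c$, no such packet exists in the system. The rest of that transmission is therefore lost to the server as well as to the channel. The following lemma combines the two resource constraints with weights $\lambda$ and $1-\lambda$.

\begin{lemma}\label{lem:all}
For $c>0$ and $\lambda\in[0,1]$, let
\[
\psi_\lambda(x)=\sup_{0\le\theta\le c}\Big\{\E\big[(c-x-C)^+\one_{\{C\le\theta\}}\big]-\lambda w(\theta)\Big\}.
\]
Then $\Pall\ge c$ whenever
\begin{equation}\label{eq:cert}
\E[\psi_\lambda(T)]\le(1-\lambda)m+\lambda\,\E[(T-c)^+].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

\subsection{The Fixed Threshold Policy}
A \emph{fixed threshold} policy for the preemptive system has $g\equiv\theta$. By \eqref{eq:ratio}, its average PAoI is
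\begin{equation}\label{eq:fixed}
\Pf(\theta)=m+\frac{m+a(\theta)}{p(\theta)}\ge2m .
\end{equation}
Let $\Pf^*=\inf_{\theta\in[0,\infty]}\Pf(\theta)$.

\begin{theorem}\label{thm:two}
For arbitrary positive $T$ and $C$ with finite means,
\begin{equation}
\Pall\le\Pwp\le\Pf^*\le2\,\Pall .
\end{equation}
Over all such distributions, both $\Pf^*/\Pwp$ and $\Pwp/\Pall$ have supremum $2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}
Using the transmission time can thus nearly halve the average PAoI, and so can replacing the server. Doing both never gains more than a factor of two in total.

\textbf{Remark.} Let $\Pwop$ be the optimal value in the non-preemptive system of~\cite{zg}, where all packets are delivered in order. The $K$-th delivery time there has mean at least $K\max\{m,\E[C]\}$. By \eqref{eq:sum} in the Appendix,
\begin{equation}\label{eq:wop}
\Pwop\ge\max\{m,\E[C]\}+m+\E[C].
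\end{equation}
With \eqref{eq:range}, this gives $\Pwp\le\frac43\Pwop$. We do not claim that $4/3$ is tight. The second example below shows that no constant bound holds in the opposite direction.

\section{Numerical Results}\label{sec:num}
The values in this section are obtained from the formulas above, without simulation.

\subsection{Exponential Transmission Time and Constant Computation Time}
Let $C=1$ and let $T$ be exponential with mean $1$. Then $\Pf(\theta)=2+(1+\theta)e^{1-\theta}$ decreases on $[0,1]$, and $\Pf$ is constant afterwards, so $\Pf^*=4$. Solving \eqref{eq:det} gives $\Pwp\approx3.816$ and $\gamma\approx1.234$. Here no fixed threshold benefits from overlapping the two stages, but the index policy does.

\subsection{Two-Point Transmission and Computation Times}
Let $T$ equal $1$ or $3$ with probabilities $2/3$ and $1/3$. For $0<\eta\le1/10$, let $C=7$ with probability $\eta$ and $C=H=\eta^{-2}$ otherwise. Then
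\[
\Pwp\le\Pf(6)=\frac{23}{3\eta}+\frac{26}{3}.
\]
Under a transmission-aware threshold $\beta$, the numerator of \eqref{eq:ratio} is at least $\E[Z_i]\ge(1-\eta)\min\{\beta,H\}$. The denominator is
\[
\begin{array}{c|ccccc}
\beta&[0,5)&[5,7)&[7,9)&[9,H-2)&[H-2,\infty]\\\hline
\E[p(g(T))]&0&2\eta/9&7\eta/9&\eta&\le1
\end{array}
\]
so every $\beta$ has average PAoI at least $9(1-\eta)/\eta$. The loss factor is at least $27(1-\eta)/(23+26\eta)$, which tends to $27/23>1.17$ as $\eta\to0$. Also, \eqref{eq:wop} gives $\Pwop\ge2(1-\eta)\eta^{-2}$, so $\Pwop/\Pwp\to\infty$.

\section{Conclusions}\label{sec:con}
For independent i.i.d.\ transmission and computation times with finite means, we determined the minimum average PAoI of the preemptive MEC system. An index threshold policy attains it when either distribution is continuous. Transmission-aware thresholds are optimal for every channel only under exponential computation, while fixed thresholds are within a tight factor of two of every causal unit-capacity server. The exact optimum for a general server and the exact worst-case loss of transmission-aware thresholds remain open.

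\appendix

\subsection{Preliminaries}\label{app:pre}
The facts in this subsection hold in both systems. Fix a policy and $K$, and put $\tau=D_{i_K}$ and $V_i=T_i+C_i$. Summing the peaks gives
\begin{equation}\label{eq:sum}
\Sigma_K:=\sum_{k=1}^KP_k=A_0+\tau+\sum_{k=1}^{K-1}A_k=A_0+S_{i_K}+\sum_{k=1}^KA_k .
\end{equation}
Let $N$ be the number of packets generated strictly before $\tau$, and let $R=\max_{i\le N}V_i$. The event $\{i\le N\}=\{S_i<\tau\}$ is determined by the seed and $(T_j,C_j)_{j<i}$. Hence, for every measurable $f\ge0$, we have Wald's identity
\begin{equation}\label{eq:wald}
\E\Big[\sum_{i\le N}f(T_i,C_i)\Big]=\E[N]\,\E[f(T,C)].
\end{equation}

When proving lower bounds we may assume $\E[\Sigma_K]<\infty$. The first $N-1$ transmissions occupy disjoint subintervals of $[0,\tau]$, so $\sum_{i\le N}\min\{T_i,1\}\le\Sigma_K+1$. By \eqref{eq:wald},
\[
\E[N]\le\frac{1+\E[\Sigma_K]}{\E[\min\{T,1\}]}<\infty .
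\]
Next, $R\le L+\sum_{i\le N}(V_i-L)^+$ for every $L>0$, and $\E[(T+C-L)^+]\to0$ as $L\to\infty$. Thus for every $\varepsilon>0$ there is a constant $B_\varepsilon$, independent of $K$, with
\begin{equation}\label{eq:boundary}
\E[R]\le B_\varepsilon+\varepsilon\,\E[\Sigma_K].
\end{equation}
Letting $K\to\infty$ and then $\varepsilon\to0$, we obtain the implication
\begin{equation}\label{eq:imp}
\E[\Sigma_K]\ge cK-c-3\E[R]\ \text{ for all }K\quad\Longrightarrow\quad\PP_\pi\ge c .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:wp}}\label{app:wp}
Between the arrival of packet $i$ and the next generation, the only possible observation is the completion of packet $i$. Let $\theta_i\in[0,\infty]$ be the time that the policy would wait after this arrival if no completion occurred. It is a function of the seed, $(T_j,C_j)_{j<i}$ and $T_i$. We have $Z_i\ge T_i+\min\{\theta_i,C_i\}$, with equality if $C_i>\theta_i$. Therefore packet $i$ is delivered exactly on the event $\Omega_i=\{C_i\le\theta_i+T_{i+1}\}$, and its system time is then $V_i$.

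For $c>0$, define
\[
Y_i=T_i+\min\{\theta_i,C_i\}+(V_i-c)\one_{\Omega_i},\qquad\text{so that}\quad|Y_i|\le2V_i+c.
\]
Let $n=i_K$. Packet $n$ is not preempted, so packet $n+1$ does not arrive before $\tau$, and $N\in\{n,n+1\}$. The last expression in \eqref{eq:sum} gives
\begin{equation}\label{eq:path}
\Sigma_K-cK\ge A_0+\sum_{i\le N}Y_i-\xi,\qquad
\xi=T_n+\min\{\theta_n,C_n\}+Y_{n+1}\one_{\{N=n+1\}},
\end{equation}
where $|\xi|\le3R+c$. Equality holds for stationary deterministic policies. Averaging over $(C_i,T_{i+1})$ yields
\begin{equation}\label{eq:cond}
\E\big[Y_i\one_{\{i\le N\}}\big]=\E\big[(T_i+J(\theta_i;c-T_i))\one_{\{i\le N\}}\big]\ge\Pr(i\le N)\,\Phi(c),
\end{equation}
because $T_i$ is independent of $\{i\le N\}$. By \eqref{eq:wald}, $\sum_{i\le N}|Y_i|$ is integrable, so we may sum \eqref{eq:cond} over $i$. With $c=c^*$, \eqref{eq:path} and \eqref{eq:imp} give $\PP_\pi\ge c^*$.

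Now let $\theta_i=g(T_i)$ and $q=\E[p(g(T))]$. If $q=0$, almost surely nothing is delivered. If $q>0$, the events $\Omega_1,\Omega_3,\dots$ are independent with probability $q$, so $\E[N]\le2K/q+1$. Since $\Sigma_K\le A_0+2\sum_{i\le N}V_i$, the mean $\E[\Sigma_K]$ is finite. Take $c$ to be the right side of \eqref{eq:ratio}. The middle term of \eqref{eq:cond} then vanishes, and equality in \eqref{eq:path} gives
\[
|\E[\Sigma_K]-cK|\le A_0+c+3\E[R].
\]
By \eqref{eq:boundary}, $\E[\Sigma_K]/K\to c$.

\subsection{Proof of Theorem~\ref{thm:index}}\label{app:index}
\textbf{Step 1: The optimal value.} Lemma~\ref{lem:wp} gives $\Pwp\ge c^*$. Let $c>c^*$ and $0<\delta<-\Phi(c)$. The function $J(\cdot;y)$ is right-continuous and is continuous at $\infty$, so its infimum may be taken over the nonnegative rationals. Let $g(x)$ be the first of them, in a fixed enumeration, at which $J(\cdot;c-x)$ is within $\delta$ of its infimum. Then $g$ is measurable and $m+\E[J(g(T);c-T)]<0$. By \eqref{eq:ratio}, $\PP(g)<c$. Hence $\Pwp=c^*$.

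\textbf{Step 2: The optimal policy.} Under the continuity assumption, $C-T'$ has no atoms. Thus $a$ and $p$ are continuous on the compact interval $[0,\infty]$, and $J(\cdot;c^*-x)$ has a smallest minimizer $\theta_x$. Since $a$ is nondecreasing, \eqref{eq:index} gives, for finite $\theta$,
\begin{equation}\label{eq:equiv}
x+I(\theta)\ge c^*\iff J(\theta';c^*-x)\ge J(\theta;c^*-x)\ \text{ for all }\theta'>\theta .
\end{equation}
For $\theta'>\theta$ we also have
\[
a(\theta')-a(\theta)\ge\E\big[C\one_{\{\theta<C-T'\le\theta'\}}\big]\ge\theta\,(p(\theta')-p(\theta)).
\]
Hence $I(\theta)\ge\theta$, and the condition in \eqref{eq:equiv} holds at $\theta=(c^*-x)^+$. It fails at every $\theta<\theta_x$, as the choice $\theta'=\theta_x$ shows. So $\theta_x\le(c^*-x)^+$. The condition holds at the minimizer $\theta_x$, and therefore $g^*(x)=\theta_x$.

The set in \eqref{eq:gstar} grows with $x$, so $g^*$ is nonincreasing and in particular measurable. Finally,
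\[
m+\E[J(g^*(T);c^*-T)]=\Phi(c^*)=0 .
\]
Since $m>0$, this forces $\E[p(g^*(T))]>0$, and \eqref{eq:ratio} gives $\PP(g^*)=c^*$.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
The first claim follows from \eqref{eq:exp} with $\beta=\gamma^+$. For the second, let $T^{(n)}$ be exponential with mean $1/n$ with probability $1-1/n$, and exponential with mean $n^2$ otherwise. It has a positive density on $(0,\infty)$, has mean at least $n$, and tends to $0$ in probability. Write $a_n,p_n,J_n$ for the corresponding functions and $c_n$ for the optimal value. Then $c_n\ge n$ by \eqref{eq:range}. Also $p_n(\theta)=\E[F(\theta+T^{(n)})]\to F(\theta)$ for every $\theta\ge0$, by right-continuity.

Suppose that a transmission-aware threshold $\beta_n$ is optimal for every $n\ge2$. We show that $C$ is exponential.

\textbf{Step 1: An identity implied by optimality.} By \eqref{eq:ratio} and the equation defining $c_n$, the point $(\beta_n-x)^+$ minimizes $J_n(\cdot;c_n-x)$ for almost every $x>0$. For $x>c_n$ we have $J_n(\infty;c_n-x)-J_n(0;c_n-x)\ge\E[C]>0$, so $\beta_n<\infty$. By continuity, the minimizing property holds for all $x\ge0$.

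Put $\kappa_n=c_n-\beta_n$. Each $\theta\in[0,\beta_n]$ then minimizes $J_n(\cdot;\kappa_n+\theta)$. Comparing two such points $\theta<\theta'$ gives
\[
(\kappa_n+\theta)\big(p_n(\theta')-p_n(\theta)\big)\le a_n(\theta')-a_n(\theta)\le(\kappa_n+\theta')\big(p_n(\theta')-p_n(\theta)\big).
\]
Here $p_n$ is the distribution function of $G=C-T^{(n)}$. Summing over partitions of $[0,\theta]$ whose mesh tends to zero, we get
\[
a_n(\theta)-a_n(0)=\E\big[(\kappa_n+G)\one_{\{0<G\le\theta\}}\big].
\]
By definition, the left side is $w(\theta)+\E[C\one_{\{0<G\le\theta\}}]$. Hence
\begin{equation}\label{eq:ident}
w(\theta)+\E\big[T^{(n)}\one_{\{0<G\le\theta\}}\big]=\kappa_n\big(p_n(\theta)-p_n(0)\big),\qquad0\le\theta\le\beta_n .
\end{equation}
The expectation in \eqref{eq:ident} is at most $\E[\min\{T^{(n)},C\}]$, which tends to $0$ by dominated convergence.

\textbf{Step 2: Passing to the limit.} At $x=0$, comparing $\beta_n$ with $\infty$ gives $c_n(1-p_n(\beta_n))\le2\E[C]$. Thus $p_n(\beta_n)\to1$. Let $\omega=\sup\{\theta:F(\theta)<1\}>0$. For each $\theta<\omega$ we have $p_n(\theta)\to F(\theta)<1$, so $\beta_n>\theta$ for large $n$. It follows that $w(\beta_n)\to\E[C]$. Since $p_n(0)\to F(0)=0$, \eqref{eq:ident} at $\theta=\beta_n$ shows that $\kappa_n\to\E[C]$.

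Now fix $\theta<\omega$ in \eqref{eq:ident} and let $n\to\infty$. We obtain
\[
\int_0^\theta\bar F(t)\,dt=\E[C]\,F(\theta),\qquad0\le\theta<\omega .
\]
Therefore $\bar F(\theta)=e^{-\theta/\E[C]}$ on $[0,\omega)$. Finally, $\E[C]=\int_0^\omega\bar F(t)\,dt=\E[C](1-e^{-\omega/\E[C]})$ forces $\omega=\infty$.

\subsection{Proof of Lemma~\ref{lem:all}}\label{app:all}
We use the notation of Appendix~\ref{app:pre}. For $i\le N$, call the service that packet $i$ receives up to time $\min\{S_i+c,\tau\}$ \emph{timely}, and let $U_i$ be its amount.

\textbf{Step 1: A pathwise bound.} Suppose $i<N$ and $T_i>c$. No timely service is given during $(S_i+c,S_i+T_i)$, because packets $1,\dots,i$ are older than $c$ and later packets do not yet exist. These intervals are disjoint and lie in $[0,\tau]$. As the server has unit capacity and $T_N\le R$,
\begin{equation}\label{eq:resources}
\tau+R\ge\sum_{i\le N}\big((T_i-c)^++U_i\big),\qquad\text{and also}\qquad\tau+R\ge\sum_{i\le N}T_i .
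\end{equation}
If $k<K$ and $A_k<c$, then packet $i=i_k$ has $U_i=C_i$ and $A_k\ge V_i$. Hence
\[
\sum_{k=1}^{K-1}(A_k-c)\ge-\sum_{i\le N}(c-V_i)^+\one_{\{U_i=C_i\}}.
\]
Weighting the inequalities in \eqref{eq:resources} by $\lambda$ and $1-\lambda$ and using \eqref{eq:sum}, we get
\begin{equation}\label{eq:X}
\Sigma_K-cK\ge-c-R+\sum_{i\le N}X_i,
\end{equation}
where
\[
X_i=(1-\lambda)T_i+\lambda(T_i-c)^++\lambda U_i-(c-V_i)^+\one_{\{U_i=C_i\}}.
\]

\textbf{Step 2: Reduction to a cutoff.} We treat each packet as a run with a cutoff, in the spirit of~\cite{luby}. On $\{i\le N\}$, run the policy again with the same seed and the same variables, except that packet $i$ never completes. Let $\Theta_i\in[0,c]$ be the timely service of packet $i$ in this run, measured with this run's own $K$-th delivery time, which may be infinite. By construction, $\Theta_i$ does not depend on $C_i$.

By causality, the two runs agree before the time $\sigma$ at which packet $i$ has received $C_i$ units of service, and they agree forever if there is no such time. If the deadline $\min\{S_i+c,\tau\}$ precedes $\sigma$ in either run, it is the same in both, and $U_i=\Theta_i<C_i$. Otherwise $U_i=C_i\le\Theta_i$. Thus $U_i=\min\{\Theta_i,C_i\}$.

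Average first over $C_i$, with all other variables fixed, and then use the independence of $T_i$ and $\{i\le N\}$. This gives
\[
\E\big[X_i\one_{\{i\le N\}}\big]\ge\Pr(i\le N)\Big((1-\lambda)m+\lambda\E[(T-c)^+]-\E[\psi_\lambda(T)]\Big)\ge0 .
\]
Since $|X_i|\le T_i+2c$, \eqref{eq:wald} allows summation over $i$. The lemma follows from \eqref{eq:X} and \eqref{eq:imp}.

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
The first two inequalities follow from inclusion of the policy classes. For the third, note that $0<\Pf^*<\infty$, and choose the time unit so that $\Pf^*=2$. Then $m\le1$ by \eqref{eq:fixed}. It suffices to verify \eqref{eq:cert} with $c=1$ for some $\lambda$. Put
\[
u=\E[\min\{T,1\}],\qquad d=\E[(T-1)^+]=m-u,\qquad b(\theta)=\E\big[C\one_{\{C\le\theta\}}\big].
\]

\textbf{Step 1: Removing the dependence on $T$.} For $0\le x\le1$ we have $(1-x-C)^+\le(1-x)(1-C)^+$ and $w(\theta)\ge(1-x)w(\theta)$. For $x\ge1$ we have $\psi_\lambda(x)=0$. Hence $\psi_\lambda(x)\le(1-x)^+\psi_\lambda(0)$, and
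\begin{equation}\label{eq:chord}
\E[\psi_\lambda(T)]\le(1-u)\,\psi_\lambda(0).
\end{equation}

\textbf{Step 2: A constraint from each fixed threshold.} The inequality $\Pf(\theta)\ge2$ gives
\begin{equation}\label{eq:ft}
\E\big[(2-m-C)\one_{\{C\le\theta+T'\}}\big]\le m+w(\theta),
\end{equation}
which also holds when $p(\theta)=0$. Let $\theta\in[0,1]$ and $s=s(\theta)=(\theta+m-1)^+\in[0,1]$. On $\{\theta<C\le\theta+T'\}$ we have $2-m-C\ge-(T'-1+s)^+$. Since $\Pr(T>t)$ is nonincreasing and integrates to $u$ over $[0,1]$,
\[
\E[(T'-1+s)^+]=d+\int_{1-s}^1\Pr(T>t)\,dt\le d+su .
\]
By independence, the left side of \eqref{eq:ft} is therefore at least $(2-m)F(\theta)-b(\theta)-\bar F(\theta)(d+su)$. Using $m=u+d$, we obtain
\begin{equation}\label{eq:key}
(2-u)F(\theta)-b(\theta)-w(\theta)\le m+d+u\,s(\theta)\bar F(\theta),\qquad0\le\theta\le1 .
\end{equation}

\textbf{Step 3: Choosing $\lambda$.} Note that $\psi_0(0)=\E[(1-C)^+]=1-w(1)$.

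\textit{Case 1: $(1-u)(1-w(1))\le m$.} By \eqref{eq:chord}, condition \eqref{eq:cert} holds with $\lambda=0$.

\textit{Case 2: $(1-u)(1-w(1))>m$.} Then $u<1$. Apply \eqref{eq:key} at $\theta=1$, where $s=m$, $b(1)=w(1)-\bar F(1)$ and $\bar F(1)\le w(1)$. This gives
\[
2-2m\le2w(1)+(1-u+mu)\bar F(1)\le3w(1)<3-\frac{3m}{1-u}.
\]
Hence $m(1+2u)<1-u$. In particular $m(1+u-u^2)\le1-u$, which is equivalent to
\begin{equation}\label{eq:mu}
u(2-u)m\le(1-u)(1-m).
\end{equation}

Take $\lambda=1/(2-u)\in[1/2,1]$, and define on $[0,1]$
\[
\Psi(\theta)=(2-u)\,\E\big[(1-C)\one_{\{C\le\theta\}}\big]-w(\theta).
\]
The first term is nondecreasing and right-continuous, and $w$ is continuous. So $\Psi$ is upper semicontinuous and has a maximizer $\theta$, and $\psi_\lambda(0)=\lambda\Psi(\theta)$. At this point \eqref{eq:key} reads
\begin{equation}\label{eq:Psi}
\Psi(\theta)\le m+d+us\bar F(\theta)-(1-u)b(\theta).
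\end{equation}

We claim that $us\bar F(\theta)\le(1-u)b(\theta)$. This is clear if $s=0$. Otherwise put $\theta_0=1-m=\theta-s$ and $\rho=\Pr(\theta_0<C\le\theta)$. From $\Psi(\theta)\ge\Psi(\theta_0)$,
\[
s\bar F(\theta)\le w(\theta)-w(\theta_0)\le(2-u)\,\E\big[(1-C)\one_{\{\theta_0<C\le\theta\}}\big]\le(2-u)m\rho .
\]
Since $b(\theta)\ge(1-m)\rho$, the claim follows from \eqref{eq:mu}.

Thus \eqref{eq:Psi} gives $\Psi(\theta)\le m+d$. Using \eqref{eq:chord}, the identity $(1-u)\lambda=1-\lambda$, and $\lambda\ge1/2$, we conclude that
\[
\E[\psi_\lambda(T)]\le(1-\lambda)(m+d)\le(1-\lambda)m+\lambda d .
\]
This is \eqref{eq:cert}. In both cases Lemma~\ref{lem:all} yields $\Pall\ge1=\Pf^*/2$.

\textbf{Step 4: Tightness.} For $0<\varepsilon<1/2$, let $T=\varepsilon^2$ with probability $1-\varepsilon$ and $T=1/\varepsilon$ otherwise. Then $1\le m\le1+\varepsilon^2$.

First let $C$ be uniform on $[\varepsilon,2\varepsilon]$, and take $g(\varepsilon^2)=\infty$ and $g(1/\varepsilon)=0$. Here $p(0)=\varepsilon$ and $a\le3\varepsilon$, so \eqref{eq:ratio} gives
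\[
\Pwp\le\frac{m+4\varepsilon+\varepsilon^2}{1-\varepsilon}\longrightarrow1\qquad(\varepsilon\to0).
\]
Since $\Pf^*\ge2m\ge2$, the ratio $\Pf^*/\Pwp$ tends to $2$.

Next let $C$ be uniform on $(0,\varepsilon^2)$. Then $p\equiv1$, so \eqref{eq:ratio} and Theorem~\ref{thm:index} give $\Pwp\ge2m\ge2$. In the general system, let the source send whenever the channel is free, and let the server discard every packet with $T_i=1/\varepsilon$. The remaining packets arrive with mean spacing $m/(1-\varepsilon)$, find the server idle, and have system time at most $2\varepsilon^2$. By \eqref{eq:sum},
\[
\Pall\le\frac{m}{1-\varepsilon}+2\varepsilon^2\longrightarrow1 .
\]
Hence $\Pwp/\Pall$ also tends to $2$.

\end{document}
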